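# Near-Minimax Policy Evaluation over Convex Value Classes with One Stored State per Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to evaluate a policy from a stream of independent transitions, in a discounted Markov decision process with a compact state space, bounded rewards and possibly terminal states. The dynamics are arbitrary. The value function lies in a known equicontinuous, symmetric, convex class closed under adding constants, such as a reproducing kernel Hilbert space (RKHS) ball with a free offset. For every such class and every known sampling distribution, we estimate the value of a query state while storing one rounded state, two signs and two counters. The sample size is within a constant factor of the minimax sample size with unlimited memory, after the accuracy and horizon are changed by absolute constant factors. For Hölder and Gaussian-kernel classes on a torus, with sampling density bounded above and below, the sample size is minimax in both accuracy and horizon, and the memory is logarithmic. In these classes the whole value function is recovered with samples and memory that are simultaneously optimal up to logarithms. By contrast, temporal difference methods with a fixed dictionary need a model order exponential in the dimension, even for one query. For optimal control with Hölder exponent at most two, logarithmic memory at least squares the dimension-dependent factor in the sample size, up to logarithms, unless the horizon and inverse accuracy are extremely unbalanced.

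## I. Markov Decision Processes

Fix a policy in a Markov decision process (MDP) whose state space $\mathcal X$ is a compact metric space. From state $x$ the process emits a reward $r\in[-1,1]$ and moves to a state $y$, where $(r,y)\sim\mathbb P(\cdot\mid x)$. To include episodic tasks, we let $y$ also be one of two absorbing states $\oplus,\ominus$, which pay $+1$ and $-1$ forever. With discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, the normalized value function is
$$V(x)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,x_0=x\Big]\in[-1,1].$$
It is the unique bounded solution of the Bellman equation
$$V(x)=\mathbb E[(1-\gamma)r+\gamma V(y)\mid x],\qquad V(\oplus)=1,\quad V(\ominus)=-1.\tag{1}$$

Koppel, Warnell, Stump, Stone and Ribeiro [1] ask whether (1) can be solved from streaming transitions with little memory, given that $V$ belongs to a RKHS. Their method keeps a dictionary of past states and prunes it greedily. They state exact convergence to a regularized solution in one step-size regime, and a covering-number bound on the dictionary in another. This leaves open how much memory the problem requires, and how many samples must be paid for saving it.

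**Challenges** Temporal difference (TD) learning and its least-squares and gradient variants [2]–[4] store an approximation of $V$ and feed it back into (1). When the data do not follow the stationary distribution of the process, TD may diverge, while minimizing the Bellman residual requires two successors of the same state [5]. Local averaging is stable [6]–[8], but its approximation error is amplified by $H$, so it needs a table much finer than the requested accuracy.

Sharper statistical results use further structure, such as a bounded transition density [9], stationary sampling [10] or smooth dynamics [11]. Recursive moment matching [12] works under realizability, but assigns weights to a stored data set.

**Contributions** We show that, in the worst case over dynamics, saving memory costs almost no samples. Our estimator joins transitions from the stream into a single walk that occasionally changes sign. It never stores an approximation of $V$.

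1. For any symmetric convex class satisfying Assumption 2 and any known sampling distribution, the walk answers one query while storing one rounded state (Theorem 1). It matches every unrestricted estimator up to absolute constant factors in sample size, accuracy and horizon (Theorem 2).
2. For Hölder and Gaussian-kernel classes on a torus, one walk per grid point recovers all of $V$ with samples and memory both optimal up to logarithms (Corollary 1). The horizon enters the memory only through $\log H$. In the Hölder case the sampling density may be unknown.
3. In these classes, methods based on a fixed dictionary of test functions need a number of them that is polynomial in $H$, with degree proportional to the dimension. This holds for one query and infinite data (Theorem 3).
4. The saving does not extend to optimal control, for which we prove a memory–sample lower bound over Hölder classes (Theorem 4).

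We know of no earlier method that attains the first two guarantees without conditions on the dynamics. The ingredients have a long history. Solving linear systems by signed random walks is due to von Neumann and Ulam [13], and was connected to policy evaluation in [14]. Trajectories are assembled from stored transitions in [15], [16], and walks are simulated from graph streams in [17]. Our construction of the signs is a duality argument in the style of Donoho's theory of linear estimators [18]. It needs the additional property that the weights have total variation $1+O(1/H)$.

The hard instances for Theorems 2 and 3 adapt Zanette's observation that bootstrapping can hide all information in a small cap [19]. Lower bounds for estimators based on fixed feature moments appear in [20]. The information argument for Theorem 4 follows Shamir's hide-and-seek bound [21]. We do not use the results of [1].

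## II. Policy Evaluation

The learner knows $\gamma$ and a class $\mathcal F$ that contains the restriction of $V$ to $\mathcal X$. It sees transitions $(x_t,r_t,y_t)$ once each. As in [1], the start states $x_t$ are drawn independently from a distribution $\mu$. The learner cannot choose them, so it cannot simulate a trajectory by continuing from $y_t$.

A *streaming algorithm with $m$ bits* has a memory state in $\{0,1\}^m$. It updates this state by a randomized rule applied to each transition, and its output is a possibly randomized function of the final state. Objects that do not depend on the data, such as a kernel or the query, belong to the rule and are not counted. Our lower bounds also allow the rule to depend on $t$.

Fix a query $x_0\in\mathcal X$. Our benchmark $n^*(\varepsilon,H)$ is the least sample size at which some estimator has error at most $\varepsilon$ at $x_0$, with probability at least $3/4$, for every process with $V\in\mathcal F$. This estimator knows $\mu$ and has unlimited memory and computation.

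Throughout, $H\ge8$ and $0<\varepsilon\le1/6$.

## III. Signed Walks on the Data Stream

Suppose a walk is at state $z$. It could wait for a transition that starts near $z$ and follow it. This replaces $V(z)$ by a local average of $V$, and the resulting bias accumulates over about $H$ steps. Shrinking the neighborhood lowers the bias but lengthens the wait.

Averages with negative weights can have much smaller bias. However, a walk that uses them multiplies its errors at each step by the total variation of the weights. The discount absorbs this growth if the total variation is at most
$$\Lambda=\frac{2H}{2H-1},\qquad\text{since}\qquad\gamma\Lambda=1-\frac1{2H-1}.$$

### A. Signed Samplers

Given a target $z$, a *signed sampler with delay $T$* reads fresh transitions and returns one of them, $(x,r,y)$, together with a sign $s\in\{-1,0,1\}$. Its decisions use only start states and its own coins. We require
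$$\big|\Lambda\,\mathbb E[s f(x)]-f(z)\big|\le\frac{\varepsilon}{4H}\qquad\text{for all }f\in\mathcal F.\tag{2}$$
We also require that, from any internal configuration, the expected number of further transitions it reads is at most $T$.

Our general sampler uses two probability densities $u_z,v_z$ with respect to $\mu$, both bounded by $1/p$. It first draws $s=-1$ with probability $1/(4H)$, and $s=+1$ otherwise. It then accepts each incoming transition with probability $p\,u_z(x)$ if $s=+1$, or $p\,v_z(x)$ if $s=-1$. Its delay is $1/p$, and
$$\Lambda\,\mathbb E[sf(x)]=\int\big((1+\alpha)u_z-\alpha v_z\big)f\,d\mu,\qquad\alpha=\frac1{4H-2}.\tag{3}$$
Proposition 1 gives a value of $p$ for which suitable densities exist.

To store states with finitely many bits, we use a measurable rounding map $x\mapsto[x]$ into a finite set $Z\subset\mathcal X$ such that
$$|f(x)-f([x])|\le\frac{\varepsilon}{16H}\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X.\tag{4}$$

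**Algorithm 1 (Signed walk).** Set $S=0$ and run $K$ episodes. Each episode starts with $z=[x_0]$ and $\sigma=1$, and repeats these steps.

1. Call the sampler at $z$ to obtain $(x,r,y)$ and $s$. Set $\sigma\leftarrow\sigma s$.
2. With probability $1/(2H-1)$, draw $\hat r\in\{-1,1\}$ with mean $r$, add $2\sigma\hat r$ to $S$, and end the episode.
3. Otherwise, if $y$ is absorbing, add $\sigma V(y)$ to $S$ and end the episode.
4. Otherwise set $z\leftarrow[y]$.

Return $S/K$.

## IV. Convergence Analysis

### A. Technical Assumptions and Definitions

**Assumption 1.** The transitions are independent, with $x_t\sim\mu$, $(r_t,y_t)\sim\mathbb P(\cdot\mid x_t)$ and $|r_t|\le1$.

**Assumption 2.** The class $\mathcal F\subset C(\mathcal X)$ contains $V$. It is convex, equicontinuous, and closed under $f\mapsto-f$ and under adding constants.

Nothing else is assumed of $\mathbb P$. In particular, the Bellman operator need not map $\mathcal F$ to continuous functions. Equicontinuity ensures that a finite set $Z$ as in (4) exists. For any continuous kernel, a RKHS ball plus the constants has the required properties.

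Write $\operatorname{osc}f=\max f-\min f$. An *$(\varepsilon,H)$-peak set* is a set of the form
$$\{x:f(x)>\max f-\varepsilon/H\},\qquad f\in\mathcal F,\quad\operatorname{osc}f\le\varepsilon.$$
The *peak mass* $p(\varepsilon,H)$ is the infimum of the $\mu$-measures of these sets.

Explicit rates use one more condition.

**Assumption 3.** The state space is the torus $\mathbb R^d/\mathbb Z^d$, the density of $\mu$ is bounded above and below by positive constants, and $\varepsilon$ is below a small constant. The class is one of the following.

- *Hölder class $\mathcal F_\beta$, $\beta>0$.* The derivatives of order $j=\lceil\beta\rceil-1$ are $(\beta-j)$-Hölder with constant one. Set $h=\varepsilon^{1/\beta}$ and $q=\min\{\beta,2\}$.
- *Gaussian class.* The Fourier coefficients satisfy $\sum_{k\ne0}e^{\tau|k|^2}|\hat f(k)|^2\le1$ for a fixed $\tau>0$. This is the unit ball of a periodized Gaussian kernel with a free offset. Set $h=\log^{-1/2}(1/\varepsilon)$ and $q=2$.

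In both cases set $M=h^{-d}$. Under Assumption 3, constants may depend on $d,\beta,\tau$ and the density bounds, but never on $H$ or $\varepsilon$.

### B. Sample and Memory Complexity

**Proposition 1.** Let Assumptions 1 and 2 hold.

(i) If $p=p(\varepsilon,4H)>0$, then for each $z$ there are densities $u_z,v_z\le1/p$ for which the sampler (3) satisfies (2). They depend only on $\mathcal F,\mu,\varepsilon,H$ and $z$.

(ii) In the Hölder case of Assumption 3, there is a sampler that does not use $\mu$, has delay $O(MH^{d/q})$, and can be run within Algorithm 1 using $O(\log(H/\varepsilon))$ bits.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\mu$ known and $p(\varepsilon,4H)>0$. For $\delta\in(0,1)$, run Algorithm 1 with the sampler of Proposition 1(i) and $K=\lceil128\varepsilon^{-2}\log(4/\delta)\rceil$. It uses $\log_2|Z|+O(\log K)$ bits. With probability at least $1-\delta$, it stops within
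$$\frac{20KH}{p(\varepsilon,4H)}$$
transitions and returns $V(x_0)$ to within $\varepsilon$.

The proofs are in Appendices B and C. The memory is governed by the logarithm of a covering number of the state space, whereas the dictionary bound in [1] is a covering number itself.

The walk discards almost every transition it sees. The next result, proved in Appendix D, shows that keeping them helps little in the worst case.

**Theorem 2.** Under Assumptions 1 and 2, for every query $x_0$,
$$n^*(\varepsilon/3,H)\ge\frac{H}{72\,\varepsilon^2\,p(\varepsilon,H/4)}.$$
Consequently, for $\delta=1/4$ the sample size in Theorem 1 is at most
$$C\,n^*(\varepsilon/3,\,16H),$$
where $C$ is an absolute constant.

**Remark 1 (Exact convergence).** If $\mu$ has full support, then $p(\varepsilon,H)>0$, because equicontinuity puts a ball of fixed radius inside every peak set. Restart Algorithm 1 with $\varepsilon_j=2^{-j}$ and $\delta_j=j^{-2}$ for $j\ge3$. By the Borel–Cantelli lemma, the outputs converge to $V(x_0)$ with probability one. Only one state is stored at any time, with growing precision.

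**Remark 2 (Scope).** The optimality is minimax, and on benign dynamics other methods can use far fewer samples. For an irregular pair $(\mathcal F,\mu)$, changing the accuracy and horizon by constant factors may change $n^*$ greatly. The densities in Proposition 1(i) solve a convex problem that does not involve the data, but we do not bound the cost of solving it. The sampler in (ii) solves only linear systems of constant size. The lower bounds in Theorems 2–4 use the absorbing states.

For smooth classes the constant factors in $\varepsilon$ and $H$ do not affect the rates (Appendix E).

**Corollary 1.** Let Assumptions 1–3 hold, with $\mu$ known in the Gaussian case. Then
$$n^*(\varepsilon,H)\asymp H^{1+d/q}\,M\,\varepsilon^{-2},$$
and Algorithm 1 attains this order with $O(\log(H/\varepsilon))$ bits.

Moreover, $O(M)$ walks on a common stream estimate $V$ to uniform error $\varepsilon$, with probability $3/4$, from $O(n^*(\varepsilon,H)\log M)$ transitions. Their memory, and a lower bound for every streaming algorithm with that uniform accuracy, are as follows.

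| Class | Order of $n^*(\varepsilon,H)$ | Bits used for all of $V$ | Bits necessary for all of $V$ |
|---|---|---|---|
| Hölder | $H^{1+d/\min\{\beta,2\}}\varepsilon^{-2-d/\beta}$ | $O(\varepsilon^{-d/\beta}\log\frac H\varepsilon)$ | $\Omega(\varepsilon^{-d/\beta})$ |
| Gaussian | $H^{1+d/2}\varepsilon^{-2}\log^{d/2}\frac1\varepsilon$ | $O(\log^{d/2}\frac1\varepsilon\cdot\log\frac H\varepsilon)$ | $\Omega(\log^{1+d/2}\frac1\varepsilon)$ |

For the Gaussian class the memory is optimal up to a constant whenever $H$ is polynomial in $1/\varepsilon$. The factor $H\varepsilon^{-2}$ is the familiar $H^3$ cost per state of tabular problems [22], written for normalized values.

## V. Fixed Dictionaries and Optimal Control

We now show that neither standard bootstrapping nor the control problem admits such small memory.

A *moment method of order $k$* fixes $g_1,\dots,g_k\in L^1(\mu)$ in advance. Its output depends on the process only through the signed measures
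$$\mathbb E\big[g_i(x)\,\mathbf 1\{(r,y)\in\cdot\,\}\big],\qquad i=1,\dots,k,\tag{5}$$
which it is given exactly. This covers the population solutions of one-step linear TD, gradient TD, least-squares TD and least-squares fitted value iteration with $k$ fixed features, including kernel features. It does not cover dictionaries adapted to the dynamics, such as that of [1].

**Theorem 3.** Let Assumptions 1 and 2 hold with $H\ge120$, and suppose there are $N$ pairwise disjoint $(\varepsilon,H/60)$-peak sets. Any moment method that returns $V(x_0)$ to within $\varepsilon/3$ for every process with $V\in\mathcal F$ has order $k\ge N$. Under Assumption 3 this gives $k\ge cMH^{d/q}$.

The proof is in Appendix F. For the Gaussian class, a fixed dictionary thus needs order $(H\log(1/\varepsilon))^{d/2}$ elements to answer a query that the walk answers with $O(\log(H/\varepsilon))$ bits.

For control, let there be two actions, and let the pairs $(x_t,a_t)$ be independent and uniform on $(\mathbb R^d/\mathbb Z^d)\times\{0,1\}$. The optimal values satisfy
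$$Q^*(x,a)=\mathbb E[(1-\gamma)r+\gamma V^*(y)\mid x,a],\qquad V^*=\max_aQ^*(\cdot,a).$$

**Theorem 4.** Let $L=\log(H/\varepsilon)$, and suppose $L^2\le c_0\min\{H,1/\varepsilon\}$ for a small constant $c_0=c_0(d,\beta)$. Suppose a streaming algorithm with $m\ge1$ bits and $n$ transitions estimates $V^*(x_0)$ to within $\varepsilon$, with probability $3/4$, whenever $Q^*(\cdot,0),Q^*(\cdot,1)\in\mathcal F_\beta$. Then
$$mn\ \ge\ c\,\frac{H}{\varepsilon^2}\Big(\frac H\varepsilon\Big)^{2d/\beta}L^{-4-4d/\beta}.$$

The proof is in Appendix G. For $\beta\le2$, evaluation takes order $H\varepsilon^{-2}(H/\varepsilon)^{d/\beta}$ transitions and logarithmic memory. Up to logarithms, control with that many transitions needs $(H/\varepsilon)^{d/\beta}$ bits, and control with that little memory needs $(H/\varepsilon)^{d/\beta}$ times more transitions.

**Remark 3 (Tightness).** For $\beta\le2$, Theorem 4 is tight up to logarithms and a factor $H^2$. To see this, run value iteration for $Q^*$ on a grid of mesh $c(\varepsilon/H)^{1/\beta}$, averaging over centered cubes and interpolating multilinearly. Both operations are nonexpansive and have error $O(\varepsilon/H)$ on $\mathcal F_\beta$. By Hoeffding's inequality, $O(H\log(1/\varepsilon))$ sweeps with $O(LH^2\varepsilon^{-2})$ fresh transitions per node suffice. Each node needs $O(L)$ bits.

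## VI. Conclusion

For convex value classes and a known sampling distribution, worst-case policy evaluation does not require a stored approximation of the value function. A signed walk holding one state matches unrestricted estimators up to constant factors in sample size, accuracy and horizon. For smooth classes on a torus, the whole function can be learned at nearly the minimax sample size in little more space than it takes to write it down. Fixed dictionaries cannot do this, and the single-query guarantee fails for control over Hölder classes with $\beta\le2$. The sharp memory requirement of control for smoother classes remains open, as does evaluation with unknown $\mu$ for general classes.

## Appendix

### A. Auxiliary Results and Technical Lemmas

**Lemma 1.** Let Assumption 3 hold. For any $H\ge2$, put $\rho=hH^{-1/q}$.

(i) Every $(\varepsilon,H)$-peak set contains a ball of radius $c\rho$.

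(ii) Some $(\varepsilon,H)$-peak set lies in a ball of radius $C\rho$. Hence $p(\varepsilon,H)\asymp\rho^d$.

(iii) There is a grid of $O(M)$ points such that every $f\in\mathcal F$ with $|f|\le\varepsilon$ on the grid has $\|f\|_\infty\le C\varepsilon$.

(iv) The set $Z$ in (4) can be chosen with $\log|Z|=O(\log(H/\varepsilon))$.

*Proof.* *Hölder class.* On a ball of radius $O(h)$, a function $f\in\mathcal F_\beta$ differs from its Taylor polynomial by $O(\varepsilon)$. A polynomial of fixed degree is controlled by its values on a tensor grid with $\lceil\beta\rceil$ points per side. This gives (iii) for a grid of mesh comparable to $h$.

Now let $\operatorname{osc}f\le\varepsilon$, and let $x^*$ maximize $f$. If $\beta>1$, the gradient vanishes at $x^*$. For $\beta\le2$ we therefore have $f(x^*)-f(x^*+u)\le C|u|^\beta$. For $\beta>2$, each Taylor polynomial oscillates by $O(\varepsilon)$ on a ball of radius $h$, so the second derivatives of $f$ are $O(\varepsilon/h^2)$. In both cases
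$$f(x^*)-f(x^*+u)\le C\varepsilon(|u|/h)^q,\tag{6}$$
which proves (i).

For (ii), fix a smooth bump $\psi\ge0$ supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$ and $\psi(u)\le1-c|u|^2$ on its support. Take $f=(\varepsilon/H)\psi(x/(C\rho))$ if $\beta\le2$, and $f=\varepsilon\psi(x/(Ch))$ if $\beta>2$. For large $C$ these functions lie in $\mathcal F_\beta$ and have peak sets of the required size.

*Gaussian class.* Split $f=g+g'$ at frequency $R=C/h$. By Cauchy–Schwarz, the high-frequency part $g'$ has $C^2$ norm at most $\varepsilon$. Bernstein's inequality bounds the derivatives of $g$ of order $j\le2$ by $CR^j\|g\|_\infty$.

If $\operatorname{osc}f\le\varepsilon$, then $\|g\|_\infty\le2\varepsilon$ after subtracting a constant, so (6) and (i) follow. On a grid of mesh $c/R$, the gradient bound gives $\|g\|_\infty\le2\max_{\rm grid}|g|$, which proves (iii).

For (ii), let $R=\lfloor c/h\rfloor\ge2$ and
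$$f(x)=\varepsilon\prod_{i=1}^d\Big(\frac{\sin\pi Rx_i}{R\sin\pi x_i}\Big)^2.$$
Its squared RKHS seminorm is at most $\varepsilon^2e^{\tau dR^2}\le1$ for small $c$. Each factor is at most $1-c'R^2x_i^2$ when $|x_i|\le1/R$, and at most $1/4$ elsewhere. This proves (ii).

Finally, both classes are uniformly Hölder with a positive exponent, which gives (iv). ∎

**Lemma 2.** Let $f\in\mathcal F$ attain its maximum $a>0$ at $x^*$. Let $e:\mathcal X\to[0,1]$ be measurable, and suppose that
$$t:=f-\gamma a(1-e)\quad\text{satisfies}\quad|t|\le\gamma e.$$
Define two processes with zero reward on $\mathcal X$. Both move from $x$ to $x^*$ with probability $1-e(x)$. Process 0 moves to each of $\oplus,\ominus$ with probability $e(x)/2$. Process 1 moves to them with probabilities $(e(x)\pm t(x)/\gamma)/2$. Then their value functions on $\mathcal X$ are $0$ and $f$.

*Proof.* The probabilities are nonnegative. The zero function solves (1) for process 0. For process 1, substituting $f$ into the right side of (1) gives $\gamma((1-e)a+t/\gamma)=f$. ∎

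### B. Proof of Proposition 1

*(i)* Let $\mathcal W$ be the set of functions $(1+\alpha)u-\alpha v$, where $u,v$ are probability densities bounded by $1/p$. It is convex and weakly compact in $L^2(\mu)$. Put
$$J(w,f)=f(z)-\int wf\,d\mu.$$
The function $J$ is affine and weakly continuous in $w$, and linear in $f$. The minimax theorem [23], which requires compactness on only one side, gives
$$\min_{w\in\mathcal W}\sup_{f\in\mathcal F}J(w,f)=\sup_{f\in\mathcal F}\min_{w\in\mathcal W}J(w,f).$$
We show that the right side is at most $\varepsilon/(4H)$. Fix $f\in\mathcal F$ and write $\omega=\operatorname{osc}f$.

If $\omega\le\varepsilon$, let $u=v$ be the normalized indicator of the $(\varepsilon,4H)$-peak set of $f$. This density is bounded by $1/p$, and $J(w,f)\le\varepsilon/(4H)$.

If $\omega>\varepsilon$, then $\pm\varepsilon f/\omega$ belong to $\mathcal F$ and have oscillation $\varepsilon$. Hence the sets
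$$\{f>\max f-\omega/(4H)\},\qquad\{f<\min f+\omega/(4H)\}$$
each have measure at least $p$. Let $u$ and $v$ be their normalized indicators. Then
$$\int wf\,d\mu\ge\max f+\omega\Big(\alpha-\frac{1+2\alpha}{4H}\Big)=\max f,$$
so $J(w,f)\le0$.

Thus a single $w\in\mathcal W$ has $J(w,f)\le\varepsilon/(4H)$ for all $f\in\mathcal F$. Applying this to $-f$ as well gives (2).

*(ii)* Let $\rho=c_1hH^{-1/q}$ for a small constant $c_1$. We collect a bounded number of transitions with start states $x_i$, and compute weights $w_i$ from these states, such that
$$\sum_i|w_i|\le\Lambda,\qquad\Big|\sum_iw_if(x_i)-f(z)\Big|\le\frac{\varepsilon}{8H}\quad\text{for all }f\in\mathcal F_\beta.\tag{7}$$
The sampler returns transition $i$, with $s=\operatorname{sign}w_i$, with probability $|w_i|/\Lambda$. With the remaining probability it returns $s=0$.

If $\beta\le1$, wait for one start state within distance $\rho$ of $z$, and give it weight one.

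If $\beta>1$, place a regular simplex of radius $\rho$ around $z$. For each vertex in turn, wait for a start state $x_i$ within distance $c\rho$ of it. For small $c$, the point $z$ is a convex combination $\sum_i\lambda_ix_i$. These weights reproduce affine functions. So for $\beta\le2$ the error is $O(\rho^\beta)$, and (7) holds.

If $\beta>2$, also fix a set of nodes unisolvent for polynomials of degree less than $\beta$, scale it by $h$, and translate it to $z$. Wait for a start state $x'_j$ within distance $ch$ of each node. For small $c$ these points are still unisolvent, and their Lagrange polynomials $P_j$ have second derivatives $O(h^{-2})$ near $z$. Give $x_i$ weight $\lambda_i$, and give $x'_j$ weight
$$w'_j=P_j(z)-\sum_i\lambda_iP_j(x_i).$$
The combined weights reproduce every $P_j$, and hence every polynomial of degree less than $\beta$. Since the $\lambda_i$ reproduce affine functions, $|w'_j|\le C(\rho/h)^2=Cc_1^2/H$. By Taylor's theorem, the error on $\mathcal F_\beta$ is at most $C\rho^\beta+Cc_1^2h^\beta/H$. Thus (7) holds for small $c_1$.

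There are $O(1)$ waits, each geometric with mean $O(\rho^{-d})$, so the delay is $O(MH^{d/q})$. To bound the memory, round the start states to a grid whose mesh is a sufficiently high power of $\varepsilon/H$, and compute the weights at the rounded points. This adds at most $\varepsilon/(8H)$ to the error in (7), so (2) holds. Of each outcome $(r,y)$, Algorithm 1 needs only $\hat r$ and either $[y]$ or the identity of the absorbing state. ∎

### C. Proof of Theorem 1

We analyze any signed sampler with delay $T\ge1$. Theorem 1 is the case $T=1/p(\varepsilon,4H)$.

*Bias.* Let $U(z)$ be the expected contribution to $S$ of an episode started at $z\in Z$ with $\sigma=1$. Put $\tilde U(y)=U([y])$ on $\mathcal X$, and $\tilde U=V$ on the absorbing states. Since $\Lambda(1-\gamma)=2/(2H-1)$, conditioning on the first step gives
$$U(z)=\Lambda\,\mathbb E\big[s\big((1-\gamma)r+\gamma\tilde U(y)\big)\big].$$
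The sampler's decisions use only start states. Hence, given $(x,s)$, the returned pair $(r,y)$ has law $\mathbb P(\cdot\mid x)$. By (1) and (2),
$$\Big|V(z)-\Lambda\,\mathbb E\big[s\big((1-\gamma)r+\gamma V(y)\big)\big]\Big|\le\frac\varepsilon{4H}.$$
Let $E=\max_{z\in Z}|U(z)-V(z)|$. Subtracting the two displays and using (4),
$$E\le\frac\varepsilon{4H}+\gamma\Lambda\Big(E+\frac\varepsilon{16H}\Big).$$
Since $1-\gamma\Lambda=1/(2H-1)$, this gives $E\le5\varepsilon/8$. Only $V$ was required to lie in $\mathcal F$. No regularity of $U$ was used.

*Fluctuation.* Episodes read disjoint stretches of the stream, delimited by stopping times, so their contributions are independent and identically distributed. They lie in $[-2,2]$. By Hoeffding's inequality,
$$\Pr\big(|S/K-U([x_0])|>\varepsilon/4\big)\le2e^{-K\varepsilon^2/128}\le\delta/2.$$
Outside this event the total error is at most $\varepsilon/4+5\varepsilon/8+\varepsilon/(16H)<\varepsilon$.

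*Sample size.* From any configuration, the current episode needs at most $2H$ further sampler calls in expectation, and hence at most $2HT$ further transitions. By Markov's inequality, each window of $\lceil4HT\rceil$ transitions completes an episode with conditional probability at least $1/2$. The probability that $4K$ windows complete fewer than $K$ episodes is at most $e^{-K/2}\le\delta/2$. These windows contain at most $20KHT$ transitions.

*Memory.* With the sampler (3), the algorithm holds $z\in Z$, the signs $\sigma$ and $s$, the integer $S\in[-2K,2K]$, and an episode counter. ∎

### D. Proof of Theorem 2

Take $f\in\mathcal F$ with $\operatorname{osc}f\le\varepsilon$, and add a constant so that $\max f=a:=2\varepsilon$. Then $f\ge\varepsilon$ everywhere. Apply Lemma 2 with
$$1-e=\min\{f/(\gamma a),\gamma\},\qquad\text{so that}\qquad t=(f-\gamma^2a)_+.$$
Wherever $t>0$ we have $e=1/H$ and
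$$\frac t{\gamma e}\le\frac{(1+\gamma)a}{\gamma}\le6\varepsilon\le1,$$
so the lemma applies. Since $\gamma^2\ge1-2/H$, the set $\{t>0\}$ lies in the $(\varepsilon,H/4)$-peak set $A$ of $f$.

The two processes differ only when a transition from $\{t>0\}$ is absorbed, which has probability at most $\mu(A)/H$. In that event the absorbing state is a fair sign under process 0, and has mean at most $6\varepsilon$ under process 1. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P_1^n\,\|\,\mathbb P_0^n)\le36\,n\,\varepsilon^2\mu(A)/H.$$
The two values at $x_0$ differ by at least $\varepsilon$. An estimator that is $\varepsilon/3$-accurate with probability $3/4$ therefore forces total variation distance at least $1/2$. By Pinsker's inequality the divergence is then at least $1/2$, so $n\ge H/(72\varepsilon^2\mu(A))$.

Taking the infimum of $\mu(A)$ over $f$ proves the first claim. Replacing $H$ by $16H$ and comparing with Theorem 1 proves the second. ∎

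### E. Proof of Corollary 1

By Lemma 1, $1/p(\varepsilon,H)\asymp MH^{d/q}$. This order is unchanged when $\varepsilon$ and $H$ are multiplied by constants. The claims for one query now follow from Theorems 1 and 2 and Lemma 1(iv). For unknown $\mu$, use Appendix C with the sampler of Proposition 1(ii).

For the whole function, let $\varepsilon'$ be a small constant multiple of $\varepsilon$, and take the grid of Lemma 1(iii) at level $\varepsilon'$. Run one walk per grid point on the same stream, with accuracy $\varepsilon'$ and failure probability $c/M$. A union bound needs no independence between the walks.

Output any $\hat V\in\mathcal F$ that is within $\varepsilon'$ of all the estimates. On the success event $V$ is such a function, so one exists. Then $(\hat V-V)/2\in\mathcal F$ is bounded by $\varepsilon'$ on the grid, which gives $\|\hat V-V\|_\infty\le2C\varepsilon'\le\varepsilon$.

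For the memory lower bound, note that every $f\in\mathcal F$ with $|f|\le1$ is a value function: take $y=x$ and $r=f(x)$. Suppose $P$ such functions are pairwise more than $2\varepsilon$ apart. Any output is correct for at most one of them. Summing the success probabilities over these functions and over the final memory states gives $3P/4\le2^m$.

In the Hölder class, sign patterns on $cM$ disjoint bumps of height $2\varepsilon$ give $\log P\ge c'M$. In the Gaussian class, take
$$\sum_{k\in\{1,\dots,R\}^d}a_k\cos(2\pi k\cdot x),\qquad R=\lfloor c/h\rfloor,\quad a_k\in5\varepsilon\mathbb Z\cap[0,\sqrt\varepsilon].$$
These functions lie in the class, are bounded by one, and are at least $5\varepsilon/2$ apart. They give $\log P\ge c'M\log(1/\varepsilon)$. ∎

### F. Proof of Theorem 3

Let $\mathcal G$ be the span of $g_1,\dots,g_k$. We show that for each $(\varepsilon,H/60)$-peak set $A$, the space $\mathcal G$ contains a function concentrated on $A$.

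Let $f$ define $A$, shifted so that $\max f=a=2\varepsilon$. Put $D=1-f/a\in[0,1/2]$, so that $A=\{D<30/H\}$. Let $\mathcal T$ be the set of measurable functions $t$ with
$$\frac3{2H}-\frac D2\le\frac ta\le\frac12.$$
For $t\in\mathcal T$, define $e$ by $\gamma e=t/a+D-1/H$. Then $t=f-\gamma a(1-e)$, and $(D+1/H)/2\le\gamma e\le\gamma$. Moreover,
$$|t|\le a(\gamma e+D+1/H)\le3a\gamma e\le\gamma e.$$
Lemma 2 therefore gives two processes whose values at $x_0$ differ by at least $\varepsilon$. If $\int g_it\,d\mu=0$ for all $i$, they have the same moments (5), which contradicts the accuracy of the method.

So the set $\{(\int g_it\,d\mu)_{i\le k}:t\in\mathcal T\}$ does not contain the origin. It is convex, and it is compact by the weak-* compactness of $\mathcal T$. Strict separation yields $g\in\mathcal G$ with $\int gt\,d\mu>0$ for all $t\in\mathcal T$.

Choose $t$ at its lower limit where $g>0$, and at its upper limit elsewhere. This gives
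$$\int g_+D\,d\mu+\int g_-\,d\mu<\frac3H\int g_+\,d\mu.$$
Normalize so that $\int g_+\,d\mu=1$. Then $\int g_-\,d\mu<3/H$. Since $D\ge30/H$ outside $A$, we also have $\int_{A^c}g_+\,d\mu<1/10$.

Apply this to the disjoint sets $A_1,\dots,A_N$ to obtain $g^{(1)},\dots,g^{(N)}\in\mathcal G$. The matrix with entries $\int_{A_j}g^{(i)}d\mu$ has diagonal entries at least $9/10-3/H$. Its off-diagonal absolute row sums are at most $1/10+3/H$. It is strictly diagonally dominant, so the $g^{(i)}$ are linearly independent and $k\ge N$.

Under Assumption 3 the class is translation invariant. Translates of the set in Lemma 1(ii) give $N\ge cMH^{d/q}$. ∎

### G. Proof of Theorem 4

*A finite problem.* Let $N=2^\ell$, where $\ell$ is the largest multiple of $d$ such that
$$N^{-\beta/d}\ge C_1L^2\varepsilon/H,$$
and $C_1\ge1$ is a large constant. Then $\ell\le(d/\beta)\log_2(H/\varepsilon)$ and $N\ge c(H/(\varepsilon L^2))^{d/\beta}$. For small $c_0$ we also have $\ell\ge1$. Put $\Delta=9\ell\varepsilon$.

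The states are strings $j\in\{0,1\}^\ell$, and their rewards are zero. Under action $a$, the process is absorbed with probability $1/H$. Otherwise it moves to the string $j\cdot a$, obtained by deleting the first bit of $j$ and appending $a$.

Under the null hypothesis the absorbing state is always a fair sign, so all values are zero. Under hypothesis $i\in\{0,1\}^\ell$, the sign has mean $\Delta$ when absorption occurs from $i$, and is fair otherwise. The optimal values $Q$ and $W=\max_aQ(\cdot,a)$ then satisfy
$$Q(j,a)=\frac{\gamma\Delta}H\mathbf 1\{j=i\}+\gamma^2W(j\cdot a).$$
The function $W$ is largest at $i$, and $W(i)\le\Delta/2$. Every state can reach $i$ in exactly $\ell$ steps, so
$$W(j)\ge\gamma^{2\ell}W(i),\qquad W(i)\ge\frac{\gamma\Delta}{H(1-\gamma^{2\ell})}\ge\frac{\gamma\Delta}{2\ell}.$$
Hence all the numbers $Q(j,a)$ and $\gamma W(j)$ lie in $[\gamma^{2\ell+2}W(i),W(i)]$. This interval has length at most $2\ell\Delta/H$. For small $c_0$, its lower endpoint is at least $\Delta/(3\ell)=3\varepsilon$.

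*Embedding in the torus.* Split the torus into $N$ equal cubes with centers $z_j$. Let $\psi_j$ be the bump $\psi$ of Lemma 1 rescaled to cube $j$, and fix one string $j_0$. From $x$ in cube $j$, the process acts as state $j$ with probability $\psi_j(x)$, with successor strings replaced by their centers. Otherwise it moves to $z_{j_0}$.

Since $\psi_j(z_j)=1$, the optimality equation is solved by
$$Q^*(x,a)=\gamma W(j_0)+\sum_j\psi_j(x)\big(Q(j,a)-\gamma W(j_0)\big).$$
The bumps have disjoint supports, so the Hölder constant is at most $C(\ell\Delta/H)N^{\beta/d}\le1$ for large $C_1$. Also $V^*\ge3\varepsilon$ everywhere under hypothesis $i$, whereas $V^*=0$ under the null. So for every $i$, the laws of the final memory under $i$ and under the null are at total variation distance at least $1/2$.

*Reduction to blocks.* A transition is absorbed from a given cube with probability at most $1/(HN)$. The divergence of the whole stream under $i$ from the null is therefore at most $n\Delta^2/(HN)$. Since $\Delta\le1/2$ for small $c_0$, Pinsker's inequality forces $n\ge HN$. We may also assume $n\le HN^2/\varepsilon^2$, since otherwise the theorem holds already.

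Split the stream into $B\le3n/(HN)$ blocks of length at most $HN$. Let $\mathcal S$ denote all the data except the signs of the absorbing states. Its law is the same under every hypothesis, and the signs are independent given $\mathcal S$.

A given block contains at least $J$ absorptions from a given cube with probability at most $1/J!$. Take $J=\lceil CL\rceil$. By a union bound, with probability at least $9/10$ all these counts are at most $J$. Fix such an $\mathcal S$. For small $c_0$ we have $J\Delta\le1/2$.

*Information in one block.* Fix a block and the memory state at its start. The likelihood ratio of hypothesis $i$ on this block is
$$R_i=\prod_t(1+\Delta\xi_t),$$
where the product runs over the signs $\xi_t$ coming from cube $i$. Under the null, the $R_i$ are independent with mean one. They satisfy $R_i\ge1/2$ and $|R_i-1|\le2J\Delta$.

Let $\pi_w>0$ be the null probability that the block ends in memory state $w$. Put $b_i(w)=\mathbb E_0[R_i-1\mid w]$. Under hypothesis $i$, the state $w$ has probability $\pi_w(1+b_i(w))$. Writing $b=b(w)$, Jensen's inequality and Hoeffding's lemma give, for every $\lambda>0$,
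$$e^{\lambda|b|^2}\le\mathbb E_0\big[e^{\lambda\sum_ib_i(R_i-1)}\,\big|\,w\big]\le\pi_w^{-1}e^{2\lambda^2J^2\Delta^2|b|^2}.$$
The choice $\lambda=1/(4J^2\Delta^2)$ yields $|b(w)|^2\le8J^2\Delta^2\log(1/\pi_w)$.

We have $\sum_w\pi_wb_i(w)=0$, and $u-\log(1+u)\le u^2$ for $u\ge-1/2$. The divergences between the laws of the end-of-block memory therefore satisfy
$$\sum_i\mathrm{KL}(\text{null}\,\|\,i)\le\sum_w\pi_w|b(w)|^2\le8J^2\Delta^2m\log2\le6J^2\Delta^2m.$$

*Combining the blocks.* Apply the chain rule to the sequence of end-of-block memory states. Its expectations are all under the null, so the divergences of the whole sequence sum over $i$ to at most $6J^2\Delta^2mB$. Averaging over $i$ and $\mathcal S$, Pinsker's and Jensen's inequalities give
$$\frac12\le\frac1{10}+\sqrt{\frac{3J^2\Delta^2mB}N}.$$
Since $B\le3n/(HN)$ and $J\Delta\le CL^2\varepsilon$, it follows that $mn\ge cHN^2/(L^4\varepsilon^2)$. Substituting the lower bound on $N$ completes the proof. ∎
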